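# Unlabeled Compressed Sensing with Row-Orthogonal Matrices: A Low-Degree Barrier and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many measurement vectors are needed to recover a uniformly random permutation $U$ from $Y=UAX+W$ at a fixed signal-to-noise ratio (SNR). The known $N\times R$ matrix $A$ is Haar distributed with orthonormal rows, and $W$ is Gaussian. The $R\times M$ signal $X$ has i.i.d. entries from a symmetric non-Gaussian prior with exponential tails. Let $s\ge4$ be the order of its first nonzero cumulant beyond the variance. We prove that if $M\le R^{s/2-\varepsilon}$, then for typical $A$ no polynomial in $Y$ of degree $R^{\varepsilon/(5s)}$ estimates $U$ or $X$ asymptotically better than the prior mean. The coefficients of the polynomial may depend arbitrarily on $A$. When $N$ is proportional to $R$, a polynomial-time algorithm matches this exponent and recovers $U$ exactly from $R^{s/2+\varepsilon}$ vectors. In the same regime, exhaustive search recovers all but a vanishing fraction of the rows once $M/\log R\to\infty$. For the Bernoulli–Gaussian prior the barrier lies at $R^2$. For these matrices, no low-degree estimator is therefore Bayes-optimal when $N$, $R$ and $M$ grow proportionally.

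## I. Introduction

### A. Background and motivation

In unlabeled compressed sensing (UCS) with multiple measurement vectors, one is given a sensing matrix $A\in\mathbb R^{N\times R}$ and the observation

$$Y=UAX+W\in\mathbb R^{N\times M}. \tag{1}$$

The permutation matrix $U$ and the signal $X\in\mathbb R^{R\times M}$ are unknown, and $W$ is white Gaussian noise. Akrout, Mezghani and Bellili [1] place an i.i.d. prior on $X$ and attack (1) with a bilinear version of vector approximate message passing (VAMP) [2]. They describe their algorithm as Bayes-optimal. They also give a non-rigorous state evolution for $N=R$ and $M$ proportional to $R$.

This suggests two questions. Can an improved algorithm of this kind reach the Bayes-optimal error in the proportional regime for every sensing matrix? If not, how many measurement vectors does it need?

We study these questions for matrices with orthonormal rows. They are a standard and favorable choice for VAMP-type recovery from labeled data [2], [3]. Without labels they behave very differently. If $AA^\top=I$, the covariance of $Y$ does not depend on $U$, and for a Gaussian signal neither does the law of $Y$. All information about $U$ then comes from the non-Gaussianity of the prior. We show that this information is abundant, but that low-degree estimators cannot use it until $M$ far exceeds $R$.

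### B. Related work

*1) Statistical limits:* Unlabeled sensing was formulated in [4]. Sharp SNR thresholds for $M=1$ and $R=o(N)$ appear in [5]. For Gaussian matrices, [6] shows that the required SNR drops to a constant once the signal has stable rank of order $\log N$.

*2) Computational limits:* Maximum likelihood is NP-hard in the worst case [7]. The closest average-case lower bound is due to Li [8]. For Gaussian $A$ and Haar-distributed $X$, it shows that degree-$D$ polynomials cannot detect the dependence between $A$ and $Y$ in two regimes: when $D^4=o(R/M)$, and when $M=R$ and the noise standard deviation is much larger than $D$. At $M=R$, tree counting recovers $U$ in polynomial time above a constant SNR [9]. We know of no earlier low-degree lower bound for (1) at a fixed SNR with $M\ge R$.

*3) Blind problems:* If $A$ is withheld, (1) becomes independent component analysis. Auddy and Yuan [10] show that, for nonzero kurtosis, about $R^2$ samples are needed by polynomials of degree $O(\log R)$, and that this many suffice in polynomial time. Their lower bound is minimax over the mixing matrix and concerns its worst-estimated column. It does not apply to (1), where the mixing matrix is known except for the order of its rows. Related bounds treat tensor decomposition [11] and orthogonally invariant tensor models [12].

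**Table I. Computational results for related models**

| Paper | Sensing matrix | Regime | Conclusion |
|---|---|---|---|
| [8] | known, Gaussian | $M\ll R$, or $M=R$ with vanishing SNR | low-degree detection fails |
| [9] | known, Gaussian | $M=R$, large constant SNR | polynomial-time recovery |
| [10] | unknown, orthogonal | $M\le R^2/\mathrm{polylog}\,R$ | low-degree minimax estimation fails |
| This work | known, Haar row-orthogonal | $M\le R^{s/2-\varepsilon}$, fixed SNR | low-degree estimation is trivial |
| This work | same, $N$ proportional to $R$ | $M\ge R^{s/2+\varepsilon}$, fixed SNR | polynomial-time exact recovery |

### C. Contributions

Under the assumptions of Section II-A, we obtain the following results.

- We prove a low-degree lower bound for estimating both $U$ and $X$, valid for every $N\le R$ and for $M$ up to $R^{s/2-\varepsilon}$.
- For $N$ proportional to $R$, we give a polynomial-time algorithm with the same exponent $s/2$.
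- For $N$ proportional to $R$, we show that $M/\log R\to\infty$ suffices without computational constraints. The computational exponent $s/2$, in contrast, can be made arbitrarily large by the choice of prior.

The lower bound starts from the cumulant inequality of Schramm and Wein [13]. We then trade the average over permutations for an average over rotations, and control the latter by integration by parts on the orthogonal group. Such Schwinger–Dyson identities are standard in random matrix theory [14], and orthogonal invariance was used for low-degree bounds in [12]. The algorithm combines flattened cumulant tensors, as in [10], [15], with the enumeration of a constant number of seeds, as in [16].

### Notation

We write $[R]=\{1,\dots,R\}$. The vectors $a_k$, $o_k$, $t_j$, $y_j$ are columns of $A$, $O$, $t$, $Y$. For $K\in[R]^n$ we put $o_K=o_{K_1}\otimes\cdots\otimes o_{K_n}$. The norm $\|\cdot\|_F$ is the Euclidean norm of a matrix or tensor. Limits are taken as $R\to\infty$, and "w.h.p." means with probability tending to one. Unspecified constants may depend on the prior, $\sigma$, $\alpha$ and $\varepsilon$.

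### D. Outline

Section II states the model and the results. Section III proves the lower bound. Section IV presents and analyzes the algorithm. Section V treats recovery without computational constraints, and Section VI concludes. The Appendix lists standard facts about Haar measure.

## II. Row-orthogonal UCS as a polynomial estimation problem

### A. Assumptions

The matrices $A,X,U,W$ are independent and satisfy the following.

- **(A1)** $N\le R$, and $A$ consists of the first $N$ rows of a Haar-distributed orthogonal $R\times R$ matrix $O$.
- **(A2)** The entries of $X$ are i.i.d. from a fixed symmetric, non-Gaussian law of variance one whose moment generating function is finite near zero.
- **(A3)** $U$ is uniform, and $W$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries for a fixed $\sigma>0$. The SNR is $\sigma^{-2}$.

Write the cumulant generating function of the prior as

$$\Lambda(u)=\frac{u^2}{2}+\kappa(u),\qquad \kappa(u)=\sum_{r\ge s}\frac{c_r}{r!}u^r,\qquad c_s\neq0 .$$

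By symmetry only even orders occur, so $s\ge4$ is even. Put $c_2=1$. Since $\Lambda$ is analytic near zero, we can fix $B\ge1$ with $|c_r|\le(r-1)!\,B^r$ for all $r$.

### B. Evaluation metrics

A *degree-$D$ estimator* is a matrix whose entries are polynomials of degree at most $D$ in $Y$, with coefficients that are arbitrary functions of $A$. Any preprocessing of $A$ is therefore free.

The prior means of $U$ and $X$ have mean-squared errors $N-1$ and $RM$. For a permutation estimate we also use the Hamming distortion of [1], $\mathrm{HD}(U,\hat U)=1-\mathrm{tr}(\hat U^\top U)/N$.

### C. Main results

**Theorem 1 (lower bound).** *Assume (A1)–(A3), and let $D\ge1$ and $M\geq1$ satisfy $D^9M^{2/s}=o(R)$. Then w.h.p. over $A$, all degree-$D$ estimators $\hat U$ and $\hat X$ satisfy*

$$\mathbb E\big[\|U-\hat U\|_F^2\mid A\big]\ge N-1-o(1),\qquad \mathbb E\big[\|X-\hat X\|_F^2\mid A\big]\ge(1-o(1))RM .$$

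*For fixed $\varepsilon>0$, the condition holds if $M\le R^{s/2-\varepsilon}$ and $D\le R^{\varepsilon/(5s)}$.*

**Theorem 2 (matching algorithm).** *Assume (A1)–(A3) and $N/R\to\alpha\in(0,1]$. For every fixed $\varepsilon>0$, there is a randomized algorithm using polynomially many arithmetic operations that outputs $U$ w.h.p. when $M\ge R^{s/2+\varepsilon}$. The exponent of the running time depends on $s$ and $\varepsilon$.*

**Theorem 3 (unconstrained recovery).** *Assume (A1)–(A3), $N/R\to\alpha\in(0,1]$ and $M/\log R\to\infty$. Then there are estimators with*

$$\mathbb E\,\mathrm{HD}(U,\hat U)\to0,\qquad \mathbb E\|X-\hat X\|_F^2\le\Big(1-\frac{\alpha}{1+\sigma^2}+o(1)\Big)RM .$$

Consider the sparse priors $\rho\,\delta_0+(1-\rho)q$ of [1], scaled to variance one.

- For Gaussian $q$ we have $c_4=3\rho/(1-\rho)$, so the barrier is at $R^2$. When $N$ and $M$ are both proportional to $R$, the Bayes-optimal error for $U$ is $o(N)$. Every estimator of degree $o(R^{1/18})$ has error at least $N-1-o(1)$.
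- For $q$ uniform on two opposite points we have $c_4=(1-\rho)^{-1}-3$. The barrier is at $R^2$ unless $\rho=2/3$. There $c_6=-6$, and the barrier moves to $R^3$.

More generally, the $p$-point Gauss–Hermite law has $s=2p$, which puts the barrier at $R^p$.

Theorem 1 covers iterative schemes whose updates are polynomials of bounded degree in $Y$ and the earlier iterates. A random initialization independent of $(U,X,W)$ is allowed, by conditioning on it. The degree grows at most exponentially with the number of iterations, so such schemes need $\Omega(\log R)$ iterations when $M\le R^{s/2-\varepsilon}$.

The algorithm of [1] uses softmax updates and matrix inverses, so it is not literally in this class. Its state evolution uses the spectrum of an i.i.d. matrix, an ensemble that our theorems do not address. For general polynomial-time algorithms, a low-degree bound is evidence of hardness and not a proof; see [17] for a problem where such evidence misleads.

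## III. The low-degree lower bound

### A. Generating functions

We use formal power series in $t\in\mathbb R^{R\times M}$ and write $P_d$ or $[P]_d$ for the homogeneous part of degree $d$. For a homogeneous polynomial $P=\sum_{|\nu|=d}p_\nu t^\nu$ with coefficients in a Euclidean space, the Bombieri norm is

$$\|P\|^2=\sum_\nu\frac{\nu!}{d!}\,|p_\nu|^2 .$$

Equivalently, $\|P\|$ is the least Frobenius norm of a tensor $\mathbf P$ with $P(t)=\langle\mathbf P,t^{\otimes d}\rangle$. The minimum is attained by the symmetric tensor. Exhibiting a representing tensor in each case gives three properties.

- **(N1)** The norm is invariant under orthogonal substitutions, and it does not increase when some variables are set to zero.
- **(N2)** $\|PQ\|\le\|P\|\,\|Q\|$ for scalar $P,Q$.
- **(N3)** If $P$ is tensor-valued and $r$ of its indices are contracted with $t_j$, then $\|\langle t_j^{\otimes r},P\rangle\|\le\|P\|$ and $\|\sum_{j=1}^M\langle t_j^{\otimes r},P\rangle\|\le\sqrt M\,\|P\|$.

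For a scalar series define

$$|P|_*=\sum_{d=0}^D(\sqrt D/\sigma)^d\,\|P_d\| .$$

By (N2), this seminorm is submultiplicative.

The next lemma is [13, Theorem 2.2] in generating-function form. We include its short proof.

**Lemma 1.** *Let $Y=Z+W$, where $W$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries and is independent of $(x,Z)$, and all moments are finite. Put $G(t)=\mathbb E[xe^{\langle t,Z\rangle}]/\mathbb E[e^{\langle t,Z\rangle}]$. Then $\mathbb E(x-f(Y))^2\ge\mathbb Ex^2-|G|_*^2$ for every polynomial $f$ of degree at most $D$.*

*Proof.* Write $G=\sum g_\nu t^\nu$ and put $u=\sum_{|\nu|\le D}g_\nu\sigma^{-|\nu|}\mathrm{He}_\nu(W/\sigma)$, where $\mathrm{He}_\nu$ are the monic Hermite polynomials. We have

$$\mathbb E[\mathrm{He}_\nu(W/\sigma)e^{\langle t,W\rangle}]=(\sigma t)^\nu\,\mathbb Ee^{\langle t,W\rangle}.$$

Hence the series $\mathbb E[ue^{\langle t,Y\rangle}]$ and $\mathbb E[xe^{\langle t,Y\rangle}]$ agree up to degree $D$, so $\mathbb E[xf]=\mathbb E[uf]$. It follows that $\mathbb E(x-f)^2\ge\mathbb Ex^2-\mathbb Eu^2$. Finally, $\mathbb Eu^2=\sum_{d\le D}d!\,\sigma^{-2d}\|G_d\|^2\le|G|_*^2$. ∎

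### B. A tilted Haar measure

Define

$$V(O,t)=\sum_{j=1}^M\sum_{k=1}^R\kappa(\langle t_j,o_k\rangle),\qquad \Psi(O,t)=\frac{e^{V(O,t)}}{\mathbb E_{O'}e^{V(O',t)}},$$

$$\Xi^{kj}(O,t)=\Lambda'(\langle t_j,o_k\rangle)\,\Psi(O,t),$$

where $O'$ is Haar distributed. Then $\mathbb E_O\Psi=1$. Since $\kappa$ is even, $\Psi$ is unchanged when the columns of $O$ are permuted or their signs are flipped. The denominator of $\Psi$ is rotation invariant in $t$, so $F=\Psi$ and $F=\Xi^{kj}$ both satisfy

$$F(QO,t)=F(O,Q^\top t)\quad\text{for every orthogonal }Q. \tag{2}$$

Let $\bar U=\mathrm{diag}(U,U')$, where $U'$ is an independent uniform permutation of the last $R-N$ coordinates. For fixed $O$, define three kinds of series without constant term:

$$H=\mathbb E_{\bar U}\Psi(\bar UO,t)-1,\qquad H^{ii'}=\mathbb E_{\bar U}[\Psi(\bar UO,t)\mid U_{ii'}=1]-1,\qquad \tilde H^{kj}=\mathbb E_{\bar U}\,\Xi^{kj}(\bar UO,t).$$

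Now set the last $R-N$ rows of $t$ to zero and take $Z=UAX$. Orthogonality gives

$$\mathbb E_Xe^{\langle t,Z\rangle}=e^{\|t\|_F^2/2}\,e^{V(\bar UO,t)} .$$

This is $\Psi(\bar UO,t)$ times a series that does not depend on $U$. In the same way, $\mathbb E_X[X_{kj}e^{\langle t,Z\rangle}]$ is $\Xi^{kj}(\bar UO,t)$ times that same series. The common factor cancels in Lemma 1. Conditionally on $A$ we obtain

$$G=\frac{H^{ii'}-H}{N(1+H)}\quad\text{for }x=U_{ii'}-\tfrac1N,\qquad\quad G=\frac{\tilde H^{kj}}{1+H}\quad\text{for }x=X_{kj}. \tag{3}$$

It remains to show that $H$, $H^{ii'}$ and $\tilde H^{kj}$ are small. By (N1), we may do so without restricting $t$.

### C. From permutations to rotations

The next lemma accounts for the estimator's knowledge of $A$. Its point is that a symmetric group has few invariant tensors of low order.

**Lemma 2.** *Let $F(O,\cdot)$ be a scalar homogeneous polynomial of degree $d\ge1$ satisfying (2). Let $\Gamma$ be the group of permutation matrices preserving each part of a partition of $[R]$ into at most three parts. Then*

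$$\mathbb E_O\Big\|\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}F(\gamma O,\cdot)\Big\|^2\le(3d)^d\sum_{K\in[R]^d}\big\|\mathbb E_O[o_K\,F(O,\cdot)]\big\|^2 .$$

*Proof.* Let $\xi\in(\mathbb R^R)^{\otimes d}\otimes(\mathbb R^M)^{\otimes d}$ be the symmetric tensor of $F(I,\cdot)$. Let $\varrho(O)=O^{\otimes d}$ act on the first factor. By (2), the symmetric tensor of $F(O,\cdot)$ is $\varrho(O)\xi$.

Let $P_\Gamma$ be the average of $\varrho$ over $\Gamma$, which is an orthogonal projection. The left side equals $\langle\xi,S_1\xi\rangle$, where $S_1=\mathbb E[\varrho(O)^\top P_\Gamma\varrho(O)]$. Since $\sum_K\langle o_K,o'_K\rangle=\mathrm{tr}\,\varrho(O^\top O')$, the sum on the right equals $\langle\xi,S_2\xi\rangle$, where $S_2=\mathbb E[\mathrm{tr}\,\varrho(O)\cdot\varrho(O)]$. All traces are taken on $(\mathbb R^R)^{\otimes d}$.

Decompose $(\mathbb C^R)^{\otimes d}$ into irreducible representations $V_\lambda$ with multiplicities $n_\lambda\ge1$. By Schur's lemma and Schur orthogonality, $S_1$ and $S_2$ act on the isotypic component of $V_\lambda$ as the scalars

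$$\frac{\dim V_\lambda^\Gamma}{\dim V_\lambda}\qquad\text{and}\qquad\frac{n_\lambda}{\dim V_\lambda},$$

where $V_\lambda^\Gamma$ is the subspace of $\Gamma$-invariant vectors. Hence $S_1\preceq(\mathrm{tr}P_\Gamma)S_2$.

The trace of $P_\Gamma$ is the number of $\Gamma$-orbits on $[R]^d$. An orbit is determined by the pattern of equalities among the $d$ indices and by the part containing each index. There are at most $d^d3^d$ orbits. ∎

### D. Moments of the tilted measure

For $K\in[R]^n$, define the tensor-valued series $m_K(t)=\mathbb E_O[o_K\Psi(O,t)]$. Call $K$ *even* if every value occurs in it an even number of times. By sign symmetry, $m_K=0$ unless $K$ is even. Put

$$L=4D,\qquad\theta=B\,L^{1/2}M^{1/(2s)}R^{-1/4}.$$

**Lemma 3.** *If $R\ge24D^3$, $n\geq1$ and $n+d\le2D$, then $\|[m_K]_d\|\le4\,(L^2/R)^{n/4}(2\theta)^d$ for every $K\in[R]^n$.*

*Proof.* For even $K$ with $\#K$ distinct values, put $w(K)=R^{-n/4}L^{n/2-\#K}$. Let $b(n,d)$ be the maximum of $\|[m_K]_d\|/w(K)$ over even $K\in[R]^n$. It suffices to show that $b(n,d)\le4(2\theta)^d$. We bound this ratio in two cases.

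*Case 1: some value $k$ occurs at least four times.* After reordering the tensor factors, we may assume $K_1=k$. Choose a value $l$ that does not occur in $K$, which is possible because $n<R$. Let $\partial$ be the derivative along the rotation that mixes columns $k$ and $l$, so that $\partial o_k=o_l$ and $\partial o_l=-o_k$. Invariance of Haar measure gives

$$\mathbb E_O\,\partial\big(o_l\otimes o_{K_2}\otimes\cdots\otimes o_{K_n}\,\Psi\big)=0 .$$

We have $\partial\Psi=\Psi\,\partial V$ and

$$\partial V=\sum_j\big[\kappa'(\langle t_j,o_k\rangle)\langle t_j,o_l\rangle-\kappa'(\langle t_j,o_l\rangle)\langle t_j,o_k\rangle\big].$$

Therefore

$$m_K=\sum_{a\ge2:\,K_a=k}m_{K^{(a)}}+\sum_{r\ge s}\frac{c_r}{(r-1)!}\sum_{j=1}^M\big\langle t_j^{\otimes r},\,m_{K'_r}-m_{K''_r}\big\rangle. \tag{4}$$

Here $K^{(a)}$ is $K$ with its entries $1$ and $a$ replaced by $l$. The other two sequences have length $n+r$:

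$$K'_r=(l,K_2,\dots,K_n,\underbrace{k,\dots,k}_{r-1},l),\qquad K''_r=(l,K_2,\dots,K_n,\underbrace{l,\dots,l}_{r-1},k).$$

The contraction in (4) is over their last $r$ positions, and only even $r$ contribute. All these sequences are even and have $\#K+1$ distinct values. Thus

$$w(K^{(a)})=w(K)/L,\qquad w(K'_r)=w(K''_r)\le(L^2/R)^{r/4}\,w(K).$$

Take the part of degree $d$ in (4). Use (N3), $n/L\le1/2$, and $\sqrt M\le M^{r/(2s)}$ for $r\ge s$. This gives

$$\frac{\|[m_K]_d\|}{w(K)}\le\frac12b(n,d)+2\sum_{r=s}^d\theta^r\,b(n+r,d-r). \tag{5}$$

*Case 2: every value occurs exactly twice.* Then $K$ pairs its positions into $p=n/2\le D$ pairs, and $w(K)=R^{-p/2}$. Sum $m_{K'}$ over all $R^p$ ways $K'$ of assigning a value to each pair. Because $\sum_ko_k\otimes o_k=I$ and $\mathbb E_O\Psi=1$, this sum is a constant tensor of norm $R^{p/2}$.

By column symmetry, each of the $(R)_p=R(R-1)\cdots(R-p+1)\ge R^p/2$ injective assignments contributes exactly $m_K$. An assignment with $p-h$ distinct values has weight $L^hw(K)$. A partition of the pairs into $p-h$ classes is produced by $h$ merges, so the number of such assignments is at most

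$$p^{2h}(R)_{p-h}\le(2p^2/R)^h\,(R)_p .$$

Since $2p^2L/R\le8D^3/R\le1/3$, we obtain

$$\frac{\|[m_K]_d\|}{w(K)}\le2\cdot\mathbf 1_{d=0}+\sum_{h\ge1}3^{-h}\,b(n,d)=2\cdot\mathbf 1_{d=0}+\frac12b(n,d). \tag{6}$$

*Conclusion.* Maximizing over $K$ in (5) and (6) yields

$$b(n,d)\le4\cdot\mathbf 1_{d=0}+4\sum_{r=s}^d\theta^r\,b(n+r,d-r).$$

This recursion preserves $n+d$. Since $4\sum_{r\ge4}2^{-r}<1$, induction on $d$ gives $b(n,d)\le4(2\theta)^d$. ∎

The exponent $s/2$ is visible in (4). A cumulant of order $r$ brings a factor $\sqrt M$ from the sum over measurement vectors and a factor $R^{-1/4}$ for each of its $r$ columns.

### E. Proof of Theorem 1

Since $D^9=o(R)$, we have $R\ge24D^3$ for large $R$. Fix $1\le d\le D$.

There are at most $(dR)^{d/2}$ even sequences in $[R]^d$, as one sees by choosing a pairing and a value for each pair. Lemmas 2 and 3 give

$$\mathbb E\|H_d\|^2\le(3d)^d(dR)^{d/2}\cdot16\,(L^2/R)^{d/2}(2\theta)^{2d}\le16\,\beta^{d}, \tag{7}$$

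where $\beta=192B^2D^{7/2}M^{1/s}R^{-1/2}$.

Given $U_{ii'}=1$, the matrix $\bar U$ is uniform on a left coset of the stabilizer of $i'$. By (2) and (N1), the coset representative does not affect the norm. Hence (7) also holds for $H^{ii'}_d$.

For $\tilde H^{kj}$, expand $\Lambda'$:

$$\mathbb E_O[o_K\,\Xi^{kj}_d]=\sum_{\substack{2\le r\le d+1\\ r\text{ even}}}\frac{c_r}{(r-1)!}\big\langle t_j^{\otimes(r-1)},[m_{(K,k,\dots,k)}]_{d-r+1}\big\rangle,$$

where $k$ is appended $r-1$ times. In each term, the length of the sequence plus the degree equals $2d\le2D$. By (N3), Lemma 3 and $B(L^2/R)^{1/4}\le\theta$, the norm is at most

$$4B(L^2/R)^{d/4}\sum_r\theta^{r-1}(2\theta)^{d-r+1}\le4B(L^2/R)^{d/4}(2\theta)^d .$$

The expression vanishes unless $(K,k)$ is even. This holds for at most $d^{(d+1)/2}R^{(d-1)/2}\le(dR)^{d/2}$ sequences $K$. Lemma 2 now gives $\mathbb E\|\tilde H^{kj}_d\|^2\le16B^2\beta^d$.

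Put $\eta=\sqrt{\beta D}/\sigma$. Then

$$\eta^2=192B^2\sigma^{-2}\,(D^9M^{2/s}/R)^{1/2}\to0 .$$

By Minkowski's inequality, each series $P$ among $H$, $H^{ii'}$, $\tilde H^{kj}$ satisfies

$$(\mathbb E|P|_*^2)^{1/2}\le4B\sum_{d\ge1}\eta^d\le8B\eta$$

once $\eta\le1/2$. By Markov's inequality, with probability $1-O(\eta)$ we have

$$|H|_*\le\frac12,\qquad\frac4{N^2}\sum_{i,i'}\big(|H^{ii'}|_*+|H|_*\big)^2\le\eta,\qquad\frac4{RM}\sum_{k,j}|\tilde H^{kj}|_*^2\le\eta .$$

The first inequality implies $|1/(1+H)|_*\le2$. Apply Lemma 1 to every entry, using (3), and sum. The two errors are at least $N-1-\eta$ and $(1-\eta)RM$. ∎

## IV. The matching algorithm

We may assume $\varepsilon\le1$. Put

$$q=s/2,\quad v=1+\sigma^2,\quad\alpha_R=N/R,\quad\ell=\lceil q/\varepsilon\rceil,\quad g=\lceil7/\varepsilon\rceil .$$

Let $T(A)=\sum_ka_k^{\otimes s}$, which we also view as an $N^q\times N^q$ matrix. Let $\mathcal H(y)$ be the Hermite tensor of order $s$ and variance $v$. It is the symmetric tensor for which $\langle\mathcal H(y),z^{\otimes s}\rangle/s!$ is the part of degree $s$ in $z$ of $\exp(\langle z,y\rangle-v|z|^2/2)$.

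A *seed list* consists of $g(s-1)$ distinct rows of $Y$, arranged in tuples $J_1,\dots,J_g$ of length $s-1$. A *labeling* $\psi$ maps the seeds injectively to rows of $A$.

> **Algorithm 1: Recovery of $U$**
>
> 1. Take $\ell$ disjoint groups of $m=\lfloor R^{q+\varepsilon}/\ell\rfloor$ columns of $Y$. Let $T_a$ be the average of $\mathcal H(y_j)/c_s$ over group $a$. Form the matrix product $\hat T=\alpha_R^{-q(\ell-1)}\,T_1T_2\cdots T_\ell$.
> 2. Fix a seed list. *Extend* each labeling $\psi$ by sending every non-seed row $i$ to the row $i'$ outside the range of $\psi$ that minimizes $\max_b|\hat T_{i,J_b}-T(A)_{i',\psi(J_b)}|$. Discard extensions that are not permutations.
> 3. Among the remaining permutations, choose $\Pi$ minimizing $\|\hat T-T(\Pi A)\|_F$.
> 4. Draw a new seed list uniformly at random, label it according to $\Pi$, and output its extension.

There are at most $N^{g(s-1)}$ labelings, so the running time is polynomial.

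For the analysis, put $\bar A=UA$. It has the same law as $A$ and is independent of $U$. Since $\bar A\bar A^\top=I$, we may write $Y=\bar AS$, where $S$ is $X$ plus an independent $R\times M$ matrix of i.i.d. $\mathcal N(0,\sigma^2)$ entries. The entries of $S$ are i.i.d. with variance $v$, and their higher cumulants are the $c_r$. Let $T=T(\bar A)$ and $\Delta=\hat T-T$.

### A. Denoising by multiplication

**Lemma 4.** *We have $\mathbb E\|\Delta\|_F^2=O(R^{1-\varepsilon})$. Moreover, w.h.p. every entry of $\Delta$ with $s$ distinct indices has absolute value at most $\delta=R^{-(s-1)/2-\varepsilon/3}$.*

*Proof.* Let $z$ be a column of $S$ and $y=\bar Az$. The generating function shows that $\mathcal H(y)=\bar A^{\otimes s}\mathcal H(z)$ and $\mathbb E[\mathcal H(y)\mid\bar A]=c_sT$.

Each entry of $\mathcal H(z)$ is a product of univariate Hermite polynomials in distinct coordinates of $z$. A factor of order between $1$ and $s-1$ has mean zero, and an entry with a factor of order $s$ depends on one coordinate only. So two entries are uncorrelated unless they involve the same set of coordinates. Each entry is correlated with at most $s^s$ entries, and the covariance operator of $\mathcal H(z)$ has bounded norm.

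Given $\bar A$, we therefore have $T_a=T+E_a$, where the $E_a$ are independent and centered and, for all fixed matrices $P,Q$,

$$\mathbb E\|PE_aQ\|_F^2\le\frac Cm\|P\|_F^2\|Q\|_F^2 . \tag{8}$$

The matrix $T$ is a compression of an orthogonal projection of rank $R$. Hence $0\preceq T\preceq I$ and $\mathrm{rank}\,T\le R$.

Expand $T_1\cdots T_\ell-T^\ell$ into words $Q_0E_{a_1}Q_1\cdots E_{a_p}Q_p$, where $p\ge1$ and each $Q_i$ is a nonnegative power of $T$. Repeated use of (8) bounds the expected squared norm of a word by $(C/m)^p\prod_i\|Q_i\|_F^2$. We always have $\|Q_i\|_F^2\le R^q$, and $\|Q_i\|_F^2\le R$ for a positive power.

- If $p<\ell$, some $Q_i$ is a positive power, and the bound is $O(R^{1-p\varepsilon})$.
- If $p=\ell$, the bound is $O(R^{q-\ell\varepsilon})=O(1)$.

Next we control the bias. The nonzero eigenvalues of $T$ are those of the $R\times R$ Gram matrix $\Sigma_{kl}=\langle\bar a_k,\bar a_l\rangle^q$. They lie in $[0,1]$, so

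$$\|T^\ell-\alpha_R^{q(\ell-1)}T\|_F\le\ell\,\|\Sigma-\alpha_R^qI\|_F .$$

By (H3) and (H2) of the Appendix, the diagonal entries of $\Sigma-\alpha_R^qI$ have second moment $O(1/R)$, and the others have second moment $O(R^{-q})$. As $q\ge2$, the squared bias has expectation $O(1)$. This proves the first claim.

Replacing $\bar A$ by $Q\bar A$, for an orthogonal $N\times N$ matrix $Q$, preserves the law of $(\bar A,S)$ and replaces $\Delta$ by $Q^{\otimes s}\Delta$. So $\Delta$ has the same law as $Q^{\otimes s}\Delta$ with $Q$ Haar and independent of $\Delta$.

An entry of $Q^{\otimes s}\Delta$ with distinct indices is the contraction of $\Delta$ with $s$ distinct rows of $Q$. Given the earlier rows, each is a uniform unit vector in a subspace of dimension at least $N-s$. Applying (H2) $s$ times bounds the conditional $2p$-th moment of the entry by $C_p\|\Delta\|_F^{2p}R^{-sp}$.

Take $p$ large and use a union bound. W.h.p. all these entries are at most $R^{\varepsilon/12-s/2}\|\Delta\|_F$. By the first claim, w.h.p. $\|\Delta\|_F\le R^{1/2-5\varepsilon/12}$. Together these give the bound $\delta$. ∎

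### B. Extension from correctly labeled seeds

**Lemma 5.** *For each fixed seed list, the extension of the correct labeling equals $U$ with probability $1-o(1)$, uniformly in the list.*

*Proof.* By Lemma 4, it suffices to show that w.h.p. $\max_b|T_{i,J_b}-T_{i',J_b}|>2\delta$ for all distinct non-seed rows $i,i'$.

Let $r_i$ denote the rows of $\bar A$, and let $u_b$ be the entrywise product of the rows in $J_b$. Then

$$T_{i,J_b}-T_{i',J_b}=\langle r_i-r_{i'},u_b\rangle .$$

Generate the seed rows by Gram–Schmidt orthonormalization of independent standard Gaussian vectors. Each $\sqrt R\,r_a$ is then a linear combination of these vectors, and the matrix of coefficients tends to the identity in probability. Distinct square-free monomials in independent standard Gaussians are orthonormal. By the law of large numbers, the joint Gram matrix of the vectors $R^{(s-2)/2}u_b$ and the seed rows tends to the identity.

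Consequently, w.h.p. the projections of the vectors $R^{(s-2)/2}u_b$ onto the orthogonal complement of the seed rows have least singular value at least $1/2$. Condition on seed rows with this property.

The vector $(r_i-r_{i'})/\sqrt2$ is uniform on the unit sphere of that complement. By (H4), the vector $\big(R^{(s-1)/2}\langle r_i-r_{i'},u_b\rangle\big)_{b\le g}$ has a bounded density. Its coordinates are all at most $2R^{-\varepsilon/3}$ in absolute value with probability $O(R^{-g\varepsilon/3})=O(R^{-7/3})$. A union bound over the pairs $i,i'$ completes the proof. ∎

### C. Selection and re-seeding

For an $N\times N$ permutation matrix $P$, put $\tau_P=\mathrm{tr}P/R$ and $\bar P=\mathrm{diag}(P,0)\in\mathbb R^{R\times R}$.

**Lemma 6.** *W.h.p., simultaneously for all $P$,*

$$\|T(P\bar A)-T(\bar A)\|_F^2=2R(\alpha_R^s-\tau_P^s)+O(\sqrt{R\log R}).$$

*Proof.* Realize $\bar A$ as the first $N$ rows of a Haar matrix $O$. Then

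$$\langle T(P\bar A),T(\bar A)\rangle=\sum_{k,l}(O^\top\bar PO)_{kl}^s .$$

By (H3), the diagonal terms have total mean $R\tau_P^s+O(\sqrt R)$. By (H2), the remaining terms have total mean $O(R^{2-s/2})=O(1)$.

On matrices $Z$ of operator norm at most one, the gradient of $\sum_{k,l}Z_{kl}^s$ has Frobenius norm at most $s\sqrt R$. So the inner product is a $2s\sqrt R$-Lipschitz function of $O$. Apply (H1) with deviation $C\sqrt{R\log R}$ for a large constant $C$, and take a union bound over the $N!$ choices of $P$. The claim follows because $\|T(P\bar A)\|_F=\|T(\bar A)\|_F$. ∎

*Proof of Theorem 2.* By Lemma 5, w.h.p. $U$ is among the candidates in Step 3. On this event,

$$\|T(\Pi A)-T(UA)\|_F\le2\|\Delta\|_F,$$

and the right side is $o(\sqrt R)$ w.h.p. by Lemma 4. Lemma 6 with $P=\Pi U^\top$ shows that $\mathrm{HD}(U,\Pi)\to0$ in probability.

The seed list in Step 4 has constant length and is independent of the data. Hence w.h.p. $\Pi$ labels it correctly. By Lemma 5, averaged over the list, the extension of its correct labeling is $U$ w.h.p. ∎

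## V. Recovery without computational constraints

We now prove Theorem 3, with the notation of Section IV. To estimate $U$ we discard columns, so that $M\le\lceil\log^2R\rceil$ and still $M/\log R\to\infty$.

### A. The estimator

Let $\varphi$ be the characteristic function of the prior, and put $h(u)=\varphi(u)e^{u^2/2}$. Near zero, $\log h(u)=\pm c_su^s/s!+O(u^{s+2})$. We can therefore fix $\omega>0$ such that $h$ is strictly monotone on $[0,\omega]$. Define

$$F(\Pi)=\frac1{RM}\sum_{k,j}\cos\big(\omega\,(A^\top\Pi^\top Y)_{kj}\big).$$

Let $\hat U$ maximize $F$ over permutations if $h$ is increasing, and minimize $F$ otherwise. With $P=\Pi^\top U$, we claim that

$$\max_\Pi\big|F(\Pi)-e^{-v\alpha\omega^2/2}h(\omega\tau_P)\big|\to0\quad\text{in probability.} \tag{9}$$

The true permutation has the largest possible value $\tau_P=\alpha_R$. By strict monotonicity and continuity of $h$, (9) implies that $\mathrm{HD}(U,\hat U)\to0$ in probability, and hence in expectation.

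### B. Proof of the uniform approximation

We have $A^\top\Pi^\top Y=O^\top\bar POS$. The matrix $S$ has the following properties w.h.p.:

- $\|S^\top S/R-vI\|_{\rm op}=o(1)$, because $\mathbb E\|S^\top S-vRI\|_F^2=O(M^2R)$.
- $\max_{k,j}|S_{kj}|\le R^{1/4}$, because the eighth moment is finite.
- The average of $\cos(uS_{kj})$ over $k,j$ is $h(u)e^{-vu^2/2}+o(1)$, uniformly in $u\in[0,\omega]$, by the uniform law of large numbers.

Condition on $U$ and on such an $S$.

Fix a column $z$ of $S$ and put $\zeta=Oz/|z|$, a uniform unit vector. Given $\zeta$, we can write

$$o_k=\frac{z_k}{|z|}\zeta+\Big(1-\frac{z_k^2}{|z|^2}\Big)^{1/2}\zeta',$$

where $\zeta'$ is a uniform unit vector orthogonal to $\zeta$. Thus

$$(O^\top\bar POz)_k=z_k\,\zeta^\top\bar P\zeta+(|z|^2-z_k^2)^{1/2}\langle\zeta',\bar P\zeta\rangle .$$

By (H3), $\zeta^\top\bar P\zeta$ and $|\bar P\zeta|^2$ have means $\tau_P$ and $\alpha_R$ and variances $O(1/R)$. So the first term is $\tau_Pz_k+O(R^{-1/4})$ in $L^2$. By (H4), the second is asymptotically centered Gaussian with variance $v(\alpha_R-\tau_P^2)$. Uniformly in $P$, $k$ and the column $z$,

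$$\mathbb E_O\cos\big(\omega(O^\top\bar POz)_k\big)=\cos(\omega\tau_Pz_k)\,e^{-v\omega^2(\alpha-\tau_P^2)/2}+o(1).$$

Averaging over the entries of $S$ gives $\mathbb E_OF(\Pi)=e^{-v\alpha\omega^2/2}h(\omega\tau_P)+o(1)$.

As a function of $O$, $F(\Pi)$ has Lipschitz constant at most $2\omega\|S\|_{\rm op}/\sqrt{RM}=O(M^{-1/2})$. By (H1), it deviates from its mean by a fixed $u>0$ with probability at most $2e^{-cu^2RM}$ for large $R$. Since $M/\log R\to\infty$, this is $o(1/N!)$. A union bound proves (9).

### C. Estimation of the signal

Return to all $M$ columns and put $\hat X=A^\top\hat U^\top Y/v$. With $U$ in place of $\hat U$, the mean-squared error is exactly $RM-NM/v$.

The two estimates differ in Frobenius norm by at most twice the norm of the misassigned rows of $Y$. The expected number of these rows is $o(N)$, and each row of $Y$ has $\mathbb E|Y_{i\cdot}|^4=O(M^2)$. By the Cauchy–Schwarz inequality, the expected squared difference is $o(NM)$. This completes the proof of Theorem 3. ∎

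## VI. Conclusion

We studied UCS at a fixed SNR with Haar row-orthogonal matrices, $N$ proportional to $R$, and symmetric non-Gaussian priors with exponential tails. Slightly more than $\log R$ measurement vectors identify almost all of the permutation. Low-degree estimators gain essentially nothing from $R^{s/2-\varepsilon}$ vectors, and a polynomial-time algorithm recovers the whole permutation from $R^{s/2+\varepsilon}$. Within the low-degree class, the proportional-regime Bayes optimality sought in [1] thus cannot hold for all sensing matrices and separable priors.

Our lower bound uses the symmetry of the prior and the exact identity $AA^\top=I$. It remains open to locate the barrier for skewed priors, and to determine how it moves as the singular values of $A$ spread out. The running time of Algorithm 1 has an exponent of order $1/\varepsilon$, and a practical algorithm near the threshold would also be of interest.

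## Appendix A: Facts on Haar measure

**(H1)** If $f$ is $\lambda$-Lipschitz on the orthogonal group in the Frobenius norm, then for Haar $O$, $R\geq3$ and $u>0$,

$$\mathbb P\big(|f(O)-\mathbb Ef(O)|\ge2\lambda+u\big)\le2e^{-cRu^2/\lambda^2},$$

where $c>0$ is absolute. Concentration on each of the two connected components is [18, Theorem 5.17]. Flipping the sign of one column exchanges the components and moves $O$ by distance $2$, so the two conditional means differ by at most $2\lambda$.

In the remaining facts, $\zeta$ is a uniform unit vector in a Euclidean space of dimension $n$.

**(H2)** For every linear map $\mathcal L$ and integer $p\ge1$, we have $\mathbb E|\mathcal L\zeta|^{2p}\le C_p\|\mathcal L\|_F^{2p}n^{-p}$. This follows from the singular value decomposition, Minkowski's inequality and $\mathbb E\zeta_1^{2p}\le(2p-1)!!\,n^{-p}$.

**(H3)** If $\|P\|_{\rm op}\le1$, then $\zeta^\top P\zeta$ has mean $\mathrm{tr}P/n$ and variance at most $2/n$.

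**(H4)** For fixed $g$ and $n\ge g+2$, the first $g$ coordinates of $\sqrt n\,\zeta$ have density proportional to $(1-|x|^2/n)_+^{(n-g-2)/2}$. This density is bounded uniformly in $n$ and converges to the standard Gaussian density.
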